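# Confounder Selection with Many Exposures: A Sharp Threshold for Uniform Oracle Inference in Gaussian Linear Models

Claude

*Autonomous unpublished manuscript*

**SUMMARY:** Wilson and Reich proved an oracle property for confounder selection with one exposure, a fixed number of covariates and fixed coefficients. We study Gaussian linear models with $n$ observations, $q\le n/4$ exposures and $p$ covariates, of which at most $s$ enter the outcome or exposure models. Put $L=s\log(np)$. We give a combinatorial selection rule whose least squares refit has the oracle's normal limit for every contrast of the exposure effects whenever $L^3(L+q)=o(n^2)$. This holds uniformly over designs and coefficients. Under a minimal signal condition the rule also selects the true model. For Gaussian designs with unknown covariance and $p\ge s^2q^2n^{\delta}$, the condition $L^3(L+q)=o(n^2)$ is necessary for every estimator. Up to logarithms, the earlier guarantees known to us require $s^2q\ll n$. For well-conditioned problems with polynomially bounded signals, forward selection attains the same limit when $s^4q\ll n^2$, again up to logarithms. Under the bipartite planted clique conjecture and polynomial growth conditions, no polynomial-time estimator improves on that range by more than logarithms.

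**KEY WORDS:** Computational lower bound; Confounder selection; Minimax rate; Multiple exposures; Oracle property.

## 1. Introduction

Studies of pollutant mixtures estimate the effects of many exposures at once. The analyst selects covariates, fits one model and reports one vector of effects. Readers then form the contrasts that interest them, such as the effect of a policy that changes all the pollutants together. A covariate that is weakly related to each exposure may be strongly related to a combination of them. Omitting it can leave each coefficient nearly unbiased and still bias the contrast.

Wilson and Reich (2014), building on Bondell and Reich (2012), proposed to seek the smallest set of covariates compatible with both an outcome model and an exposure model. Their Theorem 1 shows that a convex relaxation of this criterion selects consistently and has the normal limit of the oracle estimator. That theorem is pointwise in the parameter and treats one exposure in fixed dimension. Their Section 2.4 extends the method, but not the theorem, to several exposures. Later theory for penalized credible regions concerns ordinary variable selection (Zhang and Bondell, 2018; Yu and Dang, 2026). Oracle results for contrasts of a growing number of coefficients rely on minimal signal conditions (Fan and Peng, 2004; Shi et al., 2019).

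For one exposure, double selection and debiasing remove the signal condition when $s\log p=o(\sqrt n)$ (Belloni et al., 2014; van de Geer et al., 2014; Zhang and Zhang, 2014). This order is sharp for large $p$ (Ren et al., 2015; Cai and Guo, 2017). Recent work refines the remainder for one coefficient (Chetverikov et al., 2026) and studies statistical and computational limits for one given linear functional (Xie and Huang, 2026).

With $q$ exposures, a remainder of order $s\log p/n$ in each coordinate gives $\sqrt q\,s\log p/n$ for a general unit contrast. The group methods of Mitra and Zhang (2016) and van de Geer and Stucky (2016) retain the factor $\sqrt q$, up to logarithms, when the covariates are ungrouped. These bounds do not exploit a support shared by the exposure models.

We show that with a shared support the optimal remainder is

$$
\frac{L^{3/4}(L+q)^{1/4}}{n},\qquad L=s\log(np),
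$$

in Gaussian models with sufficiently large $p$. Thus up to order $L$ exposures cost nothing in rate. Beyond that point there is a cost that no estimator of the whole vector can avoid, although it disappears if the model is reselected for each contrast. Table 1 compares the resulting ranges of $s$.

**Table 1.** Order of $s$ up to which all contrasts have a uniform normal limit, ignoring logarithms. The conditions are those of the cited theorems, and Theorem 4 is conditional on a hardness conjecture.

| | General $q$ | $q=n^{1/2}$ | $q=n/4$ |
|---|---|---|---|
| Earlier guarantees | $(n/q)^{1/2}$ | $n^{1/4}$ | no growth |
| Polynomial time (Theorems 3, 4) | $(n^2/q)^{1/4}$ | $n^{3/8}$ | $n^{1/4}$ |
| Any estimator (Theorems 1, 2) | $\min\{n^{1/2},(n^2/q)^{1/3}\}$ | $n^{1/2}$ | $n^{1/3}$ |

## 2. Methods

### 2.1 Modeling approach

Let $U$ be a fixed $n\times p$ matrix of covariates. The outcome $Y$ and the $n\times q$ exposure matrix $X$ satisfy

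$$
Y=X\theta+U\beta+\varepsilon,\qquad X=U\Gamma+E. \tag{1}
$$

Here $\varepsilon\sim N(0,\sigma^2I_n)$ is independent of $E$, whose rows are independent $N(0,\Sigma)$. Both $\sigma>0$ and $\Sigma\succ0$ are unknown. Intercepts can be projected out at the cost of one observation. Write $\gamma_j^T$ for row $j$ of $\Gamma$. The target model is

$$
\mathcal A=\{j:\beta_j\ne0\text{ or }\gamma_j\ne0\}.
$$

For $S\subseteq\{1,\dots,p\}$, let $M_S$ project onto the orthogonal complement of the columns of $U_S$. Define

$$
G_S=X^TM_SX,\qquad \hat\theta_S=G_S^{-1}X^TM_SY,\qquad \mathrm{RSS}_S=\|M_S(Y-X\hat\theta_S)\|^2,
$$

and $f_S=\operatorname{rank}(M_S)-q$. The oracle estimator is $\hat\theta_{\mathcal A}$. Throughout, $\|\cdot\|$ is the Euclidean or operator norm, $\|\cdot\|_F$ is the Frobenius norm, and $\ell=\log(np)$. The letter $C$ denotes an absolute constant that may change between occurrences.

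### 2.2 The smallest adequate model

For $S\subseteq B$, measure the improvement from enlarging $S$ to $B$ by

$$
\mathcal R(S,B)=\lambda_{\max}\{G_B^{-1}(G_S-G_B)\},\qquad
\mathcal F(S,B)=\frac{\mathrm{RSS}_S-\mathrm{RSS}_B}{\mathrm{RSS}_B}.
$$

The first is the largest root statistic of Roy (1953). It examines the worst combination of the exposures.

Call $S$ *adequate* if, for every $B\supsetneq S$ with $|B|+q\le n/2$ and $t=|B\setminus S|\le n/(100\ell)$,

$$
\mathcal R(S,B)^{1/2}\le\frac{\sqrt q+3\sqrt{t\ell}}{\sqrt{f_S}-3\sqrt{t\ell}},
\qquad
\mathcal F(S,B)^{1/2}\le\frac{3\sqrt{t\ell}}{\sqrt{f_S}-3\sqrt{t\ell}}. \tag{2}
$$

A set with no eligible $B$ is adequate, so adequate sets exist. Let $\hat{\mathcal A}$ be one of smallest size, with ties broken in a fixed order. Our estimator is $\tilde\theta=\hat\theta_{\hat{\mathcal A}}$.

This follows the parsimony principle of Wilson and Reich, with simultaneous tests in the manner of Aitkin (1974) replacing credible ellipsoids. The coefficient of $\sqrt q$ in (2) is exactly one. This is what limits the squared exposure signal left out of the model to order $\sqrt{qL}+L$ rather than $q+L$.

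## 3. Theoretical Results

Let $s\ge1$ be an upper bound on $|\mathcal A|$, and put $L=s\ell$. The rule does not use $s$.

ASSUMPTION 1: $1\le q\le n/4$ and $L\le n/200$.

THEOREM 1: *Under (1) and Assumption 1, the following hold for every design and every parameter with $|\mathcal A|\le s$.*

*(a) For each unit vector $c$, with probability at least $1-C/n$, we have $|\hat{\mathcal A}|\le|\mathcal A|$ and*

$$
\frac{|c^T\Sigma^{1/2}(\tilde\theta-\hat\theta_{\mathcal A})|}{\sigma}\le C\frac{L^{3/4}(L+q)^{1/4}}{n},
\qquad
\frac{\|\Sigma^{1/2}(\tilde\theta-\hat\theta_{\mathcal A})\|}{\sigma}\le C\frac{\sqrt{L(L+q)}}{n}. \tag{3}
$$

*(b) Let $\phi=\min_{1\le|B|\le2s}\lambda_{\min}(U_B^TU_B/n)$. Then $\mathrm{pr}(\hat{\mathcal A}=\mathcal A)\ge1-C/n$ if*

$$
n\phi\min_{j\in\mathcal A}\left(\frac{\beta_j^2}{\sigma^2}+\frac{\gamma_j^T\Sigma^{-1}\gamma_j}{q}\right)>C\ell .
$$

*(c) Suppose that $L^3(L+q)=o(n^2)$. Along every sequence of such designs and parameters, and of unit vectors $c$,*

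$$
\sqrt{n-q}\;c^T\Sigma^{1/2}(\tilde\theta-\theta)/\sigma\xrightarrow{d}N(0,1). \tag{4}
$$

*The usual statistic $c^T(\tilde\theta-\theta)/\{f_{\hat{\mathcal A}}^{-1}\mathrm{RSS}_{\hat{\mathcal A}}\,c^TG_{\hat{\mathcal A}}^{-1}c\}^{1/2}$ has the same limit.*

REMARK 1: Take $q=1$, fixed $p$, fixed parameters and a nonsingular limit for $U^TU/n$. Then (b) applies, and the entire refitted coefficient vector equals the oracle's with probability tending to one. Our rule therefore has both properties in Theorem 1 of Wilson and Reich in the normal model. Part (c) does not require correct selection.

REMARK 2: The oracle's standardized Euclidean error has order $\sqrt{q/n}$. By (3), the ratio of the error of $\tilde\theta$ to that of the oracle tends to one in probability whenever $L=o(\sqrt{nq})$. For large $q$ this allows $s$ far beyond $\sqrt n$.

For the converse, let $\mathcal P_n$ be the following class of laws. The rows of $U$ are independent $N(0,\Psi)$, for some unknown $I\preceq\Psi\preceq2I$. Given $U$, model (1) holds with

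$$
|\mathcal A|\le s,\qquad I/2\preceq\Sigma\preceq I,\qquad 1/2\le\sigma^2\le1,\qquad \|\Gamma\|_F\le1,\qquad\|\beta\|\le1 .
$$

Consider any estimator $\hat\theta\in\mathbb R^q$, possibly randomized and not necessarily based on selection. It has *contrast error at most $\rho_n$* if

$$
\sup_{P\in\mathcal P_n}\ \sup_{\|c\|=1}P\{|c^T(\hat\theta-\theta)|>\rho_n\}\to0 .
$$

It is *uniformly oracle normal* if it satisfies (4) along every sequence of laws in $\mathcal P_n$ and unit vectors.

ASSUMPTION 2: $p\ge s^2q^2n^{\delta}$ for a fixed $\delta>0$.

THEOREM 2: *Let Assumptions 1 and 2 hold.*

*(a) There is $c_\delta>0$ such that, if an estimator has contrast error at most $\rho_n$, then $\rho_n\ge c_\delta L^{3/4}(L+q)^{1/4}/n$ for all large $n$.*

*(b) A uniformly oracle normal estimator exists if and only if $L^3(L+q)=o(n^2)$.*

REMARK 3: Suppose that one contrast is specified in advance. Transform the exposures so that it is the first coefficient, condition on the other $q-1$ exposures, and project them out. This leaves model (1) with one exposure, so $L=o(\sqrt n)$ suffices by Theorem 1.

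For example, let $q=\lfloor n/4\rfloor$, $s=\lfloor n^{2/5}\rfloor$ and $p=n^3$. Every contrast then has its own root-$n$ estimator with the oracle limit. Yet by Theorem 2, no single estimate of $\theta$ is uniformly root-$n$ consistent for all contrasts. This is not a multiple comparison effect, since the supremum over $c$ is outside the probability.

All proofs are in the Appendix.

## 4. Computation and tuning

Computing $\hat{\mathcal A}$ by enumeration takes exponential time. The following alternative takes polynomial time and has one tuning parameter, $K$.

1. Starting from the empty set, take $K$ forward steps. At each step add the covariate that most reduces $\|M_SX\|_F^2$.
2. Take $K$ further steps, each adding the covariate that most reduces $\mathrm{RSS}_S$.

Stop early if the covariates are exhausted. Let $\check\theta$ be the least squares estimate in the final model.

ASSUMPTION 3: The matrices $\Sigma$ and $U_B^TU_B$, $1\le|B|\le3K$, have condition number at most $\kappa$. Also $\|U\Gamma\Sigma^{-1/2}\|_F^2+\|U\beta\|^2/\sigma^2\le n^3$.

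THEOREM 3: *There is a constant $C_\kappa$, depending only on $\kappa$, with the following property. Suppose that (1) holds with $|\mathcal A|\le s$, that Assumptions 1 and 3 hold, and that*

$$
K\ge C_\kappa s\log n,\qquad C_\kappa K(\sqrt{q\ell}+\ell)\le n .
$$

*Then for each unit vector $c$, with probability at least $1-C/n$,*

$$
|c^T\Sigma^{1/2}(\check\theta-\hat\theta_{\mathcal A})|/\sigma\le C_\kappa K\ell^{3/4}(q+\ell)^{1/4}/n .
$$

*For fixed $\kappa$ and $K=\lceil C_\kappa s\log n\rceil$, the estimator $\check\theta$ satisfies (4) whenever $s^4(q+\ell)\ell^3\log^4n=o(n^2)$.*

Assumption 3 holds with $\kappa=3$, with probability tending to one uniformly over $\mathcal P_n$, when $K\ell=o(n)$. This follows from the singular value bounds in the Appendix, a union bound and Markov's inequality.

The passage from $s^3$ in Theorem 1 to $s^4$ in Theorem 3 cannot be avoided under the following conjecture (Brennan and Bresler, 2020). As is usual for such reductions, algorithms may use real arithmetic and sample continuous distributions.

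ASSUMPTION 4 (bipartite planted clique): Let $N_1,N_2\to\infty$ be polynomially related, and let $k_i=o(\sqrt{N_i})$. No randomized polynomial-time test has vanishing total error in distinguishing an $N_1\times N_2$ matrix of independent fair bits from one in which a uniformly chosen $k_1\times k_2$ submatrix is set to one.

THEOREM 4: *Let Assumptions 1, 2 and 4 hold. Suppose that $s,q\ge n^\delta$, $s\sqrt q\le n$ and $p=n^{O(1)}$. Then no polynomial-time estimator has contrast error at most $sq^{1/4}/(n\log^3n)$. In particular, none is uniformly oracle normal if $s^4q/(n^2\log^{12}n)\to\infty$.*

## 5. Discussion

For large $p$, Theorems 1 and 2 determine exactly when one fitted model supports oracle inference on all contrasts of the exposure effects. Theorems 3 and 4 locate the corresponding polynomial-time boundary up to logarithms. Only Theorem 4 depends on a conjecture.

The results concern Gaussian homoscedastic errors, whereas the high-level assumptions of Wilson and Reich also accommodate generalized linear models. We have not analyzed their convex relaxation in growing dimension. The forward procedure needs a bound on $s$ and is not intended to recover $\mathcal A$ exactly. The constants in (2) were chosen for the proofs and have not been assessed numerically.

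Some lower bound on $p$ is needed in Theorem 2, because the full regression satisfies (4) when $p=o(n)$. The threshold between that range and Assumption 2 is not settled here.

## Appendix: Proofs

We use the following standard bounds. Each one-sided inequality holds with probability at least $1-e^{-x}$.

- An $a\times b$ standard Gaussian matrix has largest singular value at most $\sqrt a+\sqrt b+\sqrt{2x}$. If $a\ge b$, its smallest is at least $\sqrt a-\sqrt b-\sqrt{2x}$ (Davidson and Szarek, 2001). Also $\chi_a\le\sqrt a+\sqrt{2x}$.
- For $w_i\ge0$ and independent standard normal $z_i$, the sum $\sum_i w_i(z_i^2-1)$ is at least $-2\|w\|\sqrt x$ and at most $2\|w\|\sqrt x+2\|w\|_\infty x$ (Laurent and Massart, 2000).

### A.1 Nested least squares fits

Replacing $X$ by $X\Sigma^{-1/2}$ and $Y$ by $Y/\sigma$ leaves (2) unchanged and multiplies $\theta$ and each $\hat\theta_S$ by $\Sigma^{1/2}/\sigma$. In A.1 and A.2 we therefore take $\Sigma=I$ and $\sigma=1$.

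Let $\bar M_S$ project onto the orthogonal complement of $(X,U_S)$. Put

$$
r_S=\|M_SU\Gamma\|,\qquad m_S=\|\bar M_SU\beta\|.
$$

The next lemma starts from the familiar product form of omitted variable bias (see Cinelli and Hazlett, 2020).

LEMMA 1: *Let $q\le n/4$. Fix a unit vector $c$, sets $S,B$ with $S\cup\mathcal A\subseteq B$ and $|B|+q\le n/2$, and $x$ with $\max(1,|B\setminus S|)\le x\le n/100$. Write $\mathcal R=\mathcal R(S,B)$ and $D=\mathrm{RSS}_S-\mathrm{RSS}_B$. Almost surely,*

$$
\|\bar M_Sy\|^2\ge\|M_Sy\|^2/(1+\mathcal R)\quad\text{for all }y\in\operatorname{span}(U_B). \tag{A1}
$$

*With probability at least $1-Ce^{-x}$,*

$$
|c^T(\hat\theta_S-\hat\theta_B)|\le C(r_S+\sqrt x)\frac{\sqrt D}{n},\qquad 0\le c^T(G_B^{-1}-G_S^{-1})c\le C\frac{r_S^2+x}{n^2}, \tag{A2}
$$

$$
\|\hat\theta_S-\hat\theta_B\|\le C(r_S+\sqrt{q+x})\frac{\sqrt D}{n},\qquad \mathcal R\le C\frac{r_S^2+q+x}{n}, \tag{A3}
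$$

$$
(\sqrt{f_S}+3\sqrt x)^2\,\mathcal R\ge q+r_S^2/2-2\sqrt{qx}-4x\quad\text{if }r_S>0, \tag{A4}
$$

$$
|\sqrt D-m_S|\le3\sqrt x,\qquad \mathrm{RSS}_B\le2n. \tag{A5}
$$

*Proof.* Let the columns of $V$ be an orthonormal basis for the range of $M_S-M_B$. There are at most $x$ of them. Put

$$
X_V=V^TX,\qquad \Lambda=X_VG_B^{-1}X_V^T,\qquad e=V^T(Y-X\hat\theta_B).
$$

Then $G_S=G_B+X_V^TX_V$ and $\mathcal R=\|\Lambda\|$. For $h\in\mathbb R^q$,

$$
\|M_S\{Y-X(\hat\theta_B+h)\}\|^2=\mathrm{RSS}_B+h^TG_Bh+\|e-X_Vh\|^2 .
$$

Minimizing over $h$ and using the Woodbury identity gives

$$
\hat\theta_S-\hat\theta_B=G_B^{-1}X_V^T(I+\Lambda)^{-1}e,\qquad D=e^T(I+\Lambda)^{-1}e,
$$

$$
G_B^{-1}-G_S^{-1}=G_B^{-1}X_V^T(I+\Lambda)^{-1}X_VG_B^{-1}.
$$

In particular $\|(I+\Lambda)^{-1}e\|\le\sqrt D$. The formula for $D$, with $y$ in place of $Y$, proves (A1).

Since $\mathcal A\subseteq B$, the matrix $G_B=E^TM_BE$ is Wishart with at least $n/2+q$ degrees of freedom. It is independent of $V^TE$. The singular value bound gives $\|G_B^{-1}\|\le25/n$.

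We have $X_V=V^TU\Gamma+V^TE$ and $\|V^TU\Gamma\|=r_S$. Given $G_B$, the ratio $\|V^TEG_B^{-1}c\|/\|G_B^{-1}c\|$ is a chi variable with at most $x$ degrees of freedom. Hence, with probability at least $1-Ce^{-x}$,

$$
\|X_VG_B^{-1}c\|\le25(r_S+3\sqrt x)/n,\qquad \|X_V\|\le r_S+\sqrt q+3\sqrt x .
$$

These bounds prove (A2) and (A3).

For (A4), let $w$ be a leading left singular vector of the deterministic matrix $V^TU\Gamma$, and put $z=X_V^Tw$. This vector is normal with identity covariance and mean of norm $r_S$, and it is independent of $G_B$. By Hotelling's identity,

$$
\mathcal R\ge z^TG_B^{-1}z=\|z\|^2/\chi^2_{f_B+1}.
$$

Here $f_B+1\le f_S$, because $r_S>0$ forces $M_S\ne M_B$. With probability at least $1-3e^{-x}$, the denominator is at most $(\sqrt{f_S}+3\sqrt x)^2$ and

$$
\|z\|^2\ge r_S^2-2r_S\sqrt{2x}+q-2\sqrt{qx}\ge q+r_S^2/2-2\sqrt{qx}-4x .
$$

Finally, $\sqrt D=\|\bar M_SU\beta+(\bar M_S-\bar M_B)\varepsilon\|$. Given $X$, the projection $\bar M_S-\bar M_B$ is fixed and has rank at most $x$. Together with $\mathrm{RSS}_B\le\|\varepsilon\|^2$, this gives (A5). ∎

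### A.2 Proof of Theorem 1

*The true model is adequate.* Take $S=\mathcal A$ and an eligible $B$. Let $t'\le t$ be the rank of $M_S-M_B$. If $t'=0$, both statistics vanish.

Otherwise, the columns of $M_SX=M_SE$ span a uniformly distributed $q$-dimensional subspace of a space of dimension $f_S+q$. The statistic $\mathcal R^{1/2}$ is the cotangent of the smallest principal angle between this subspace and the range of $M_S-M_B$. By rotation invariance, we may fix the first subspace and make the second uniform. Therefore

$$
\mathcal R^{1/2}\overset d=\max_{w\ne0}\frac{\|H_1w\|}{\|H_2w\|},
$$

where $H_1$ and $H_2$ are standard Gaussian matrices of sizes $q\times t'$ and $f_S\times t'$. Given $X$, we also have $\mathcal F\overset d=\chi^2_{t'}/\chi^2_{f_S-t'}$.

Assumption 1 implies $\ell\ge2$, so $2\sqrt t+\sqrt{2t\ell}\le3\sqrt{t\ell}$. The tail bounds with $x=t\ell$ show that (2) fails with probability at most $4e^{-t\ell}$. There are at most $p^t$ choices of $B$ for each $t$. Hence $\mathcal A$ is adequate, and $|\hat{\mathcal A}|\le|\mathcal A|$, with probability at least $1-C/n$.

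*Adequate models omit little.* Consider the sets $S$ with $|S|\le|\mathcal A|$ and $|\mathcal A\setminus S|=t\ge1$. They satisfy $|S\setminus\mathcal A|\le t$, so there are at most $s^t(p+1)^t\le e^{t\ell}$ of them. For each, put $B=S\cup\mathcal A$ and $x=2t\ell$. Apply Lemma 1 to both $(S,B)$ and $(\mathcal A,B)$. The total failure probability is at most $C\sum_{t\ge1}e^{-t\ell}\le C/n$.

Work on these events. If $\hat{\mathcal A}=\mathcal A$, then (3) is immediate. Otherwise $S=\hat{\mathcal A}$ is one of the sets just counted, and (2) applies to $(S,B)$. If $r_S>0$, then (2) and (A4) give

$$
q+\frac{r_S^2}{2}-2\sqrt{qx}-4x
\le(\sqrt q+3\sqrt x)^2\left(\frac{\sqrt{f_S}+3\sqrt x}{\sqrt{f_S}-3\sqrt x}\right)^2
\le(\sqrt q+C\sqrt x)^2 .
$$

The last step uses $f_S\ge n/2$, $x\le n/100$ and $q\le n$. The terms $q$ cancel. Using also the second inequality of (2), and (A5), we obtain

$$
r_S^2\le C(\sqrt{qt\ell}+t\ell),\qquad \mathrm{RSS}_S-\mathrm{RSS}_B\le Ct\ell,\qquad m_S^2\le Ct\ell. \tag{A6}
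$$

For the pair $(\mathcal A,B)$ we have $r_{\mathcal A}=m_{\mathcal A}=0$, so $\mathrm{RSS}_{\mathcal A}-\mathrm{RSS}_B\le9x$. Since $t\ell\le L$, applying (A2) and (A3) to both pairs proves (a).

For (b), adequacy gives $\mathcal R(S,B)\le C$. Thus $\|M_SU\beta\|^2\le Ct\ell$, by (A1) and (A6). Moreover,

$$
\|M_SU\Gamma\|_F^2\le\min(t,q)\,r_S^2\le Cqt\ell .
$$

Every $y\in\mathbb R^p$ supported on $\mathcal A$ satisfies $\|M_SUy\|^2\ge n\phi\|y_{\mathcal A\setminus S}\|^2$. Consequently

$$
n\phi\sum_{j\in\mathcal A\setminus S}(\beta_j^2+\|\gamma_j\|^2/q)\le Ct\ell .
$$

This contradicts the signal condition when $t\ge1$, which proves (b).

For (c), $c^TG_{\mathcal A}^{-1}c$ has the law of $1/\chi^2_{f_{\mathcal A}+1}$. Hence $\sqrt{f_{\mathcal A}+1}\,c^T(\hat\theta_{\mathcal A}-\theta)$ has Student's distribution with $f_{\mathcal A}+1\sim n-q$ degrees of freedom. The first bound in (3) is $o(n^{-1/2})$, which proves (4). On the same events,

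$$
|c^T(G_{\hat{\mathcal A}}^{-1}-G_{\mathcal A}^{-1})c|\le C\frac{\sqrt{L(L+q)}}{n^2}=o(n^{-1}),
\qquad
|\mathrm{RSS}_{\hat{\mathcal A}}-\mathrm{RSS}_{\mathcal A}|\le CL=o(n).
$$

Also $|f_{\hat{\mathcal A}}-f_{\mathcal A}|\le s$. The ratio of the selected and oracle standard errors therefore tends to one. The studentized statistic is unchanged by standardization, once the contrast is transformed accordingly. ∎

### A.3 Proof of Theorem 2

*A construction.* Let $S$ be a set of size between $1$ and $s$, let $v\in\mathbb R^q$ be a unit vector, and let $b,g\ge0$. Let $W$ be a $p\times(q+1)$ matrix of independent normal entries with unit variance and mean $\mathbf 1_S(b,gv^T)$.

Draw independent standard Gaussian matrices $Z=(Y,X)\in\mathbb R^{n\times(q+1)}$ and $N\in\mathbb R^{n\times p}$. With $\bar Z=Z/(3\sqrt n)$, set

$$
U=\bar ZW^T+(I-\bar Z\bar Z^T)^{1/2}N. \tag{A7}
$$

If $\|\bar Z\|>1$, which has probability at most $e^{-n/2}$, set $U=N$ instead. This map from $W$ to $(Y,X,U)$ does not use $S$, $v$, $b$ or $g$.

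Put $\xi=\mathbf 1_S/\sqrt{|S|}$ and $a=(a_0,a_x^T)^T=\{|S|/(9n)\}^{1/2}(b,gv^T)^T$. Given $Z$ with $\|\bar Z\|\le1$, the columns of $U$ are independent normal vectors with covariance $I_n$. Thus, up to total variation $e^{-n/2}$, the data consist of independent rows with

$$
Z_i\sim N(0,I),\qquad U_i\mid Z_i\sim N(\xi a^TZ_i,I).
$$

Gaussian conditioning shows that this is model (1), with

$$
\Psi=I+\|a\|^2\xi\xi^T,\qquad \Gamma=\frac{\xi a_x^T}{1+\|a\|^2},\qquad \Sigma=I-\frac{a_xa_x^T}{1+\|a\|^2},
$$

$$
\sigma^2=\frac1{1+a_0^2},\qquad \beta=\frac{a_0\xi}{1+a_0^2},\qquad \theta=-\frac{a_0a_x}{1+a_0^2}.
$$

If $\|a\|\le1$, this law belongs to $\mathcal P_n$, the vector $v$ is an eigenvector of $\Sigma$, and

$$
\theta=-\vartheta v,\qquad \vartheta\ge|S|bg/(18n). \tag{A8}
$$

If $W$ has mean zero, all entries of the data are independent standard normal. Denote that law by $P_0$, and expectation under it by $\mathbb E_0$.

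*A prior.* Draw $S$ uniformly among the sets of size $s$, and independently draw $v$ uniformly from $\{\pm q^{-1/2}\}^q$. For a small $\alpha\in(0,1)$, take

$$
b^2=\alpha\ell,\qquad g^2=\alpha\ell\sqrt{1+q/L}.
$$

Assumption 1 gives $\|a\|\le1$. The number $\vartheta$ is deterministic, and

$$
\vartheta\ge\alpha L^{3/4}(L+q)^{1/4}/(18n).
$$

We use the second moment method, as in Butucea and Ingster (2013) and Cai and Guo (2017), but apply it also to the posterior moments of $v$. Let $\mathcal L_\omega$ be the likelihood ratio for $W$ at $\omega=(S,v)$ against mean zero. For independent $\omega,\omega'$, with $J=|S\cap S'|$,

$$
\Xi:=\mathbb E_0(\mathcal L_\omega\mathcal L_{\omega'})=\exp\{J(b^2+g^2v^Tv')\}.
$$

Considering the cases $q\le L$ and $q>L$ separately, and using $J\le s$, we find

$$
\mathbb E(\Xi\mid J)\le\exp[Jb^2+\min\{Jg^2,J^2g^4/(2q)\}]\le e^{3\alpha J\ell}.
$$

Also $\mathrm{pr}(J=j)\le(s^2/p)^j$.

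Assumption 2 and $sq\le n^2$ imply $\ell\le(1+5/\delta)\log\{p/(s^2q^2)\}$. Choose $\alpha=\{6(1+5/\delta)\}^{-1}$. Then $s^2e^{3\alpha\ell}/p\le q^{-2}n^{-\delta/2}$. Since $\Xi=1$ when $J=0$, for large $n$,

$$
\eta:=\mathbb E|\Xi-1|\le2\sum_{j\ge1}(s^2e^{3\alpha\ell}/p)^j\le4q^{-2}n^{-\delta/2}.
$$

For $k=0,1,2$,

$$
\mathbb E_0\big\|\mathbb E_\omega\{(\mathcal L_\omega-1)v^{\otimes k}\}\big\|_F^2=\mathbb E\{(v^Tv')^k(\Xi-1)\}\le\eta .
$$

The case $k=0$ shows that the mixture law of the data is within $\sqrt\eta$ of $P_0$ in total variation.

Let $T\in\mathbb R^q$ be any statistic, and put $T_M=T\,1\{\|T\|\le M\sqrt q\}$. Since $\mathbb Ev=0$ and $\mathbb Evv^T=I/q$, the cases $k=1,2$ and the Cauchy–Schwarz inequality give

$$
|\mathbb E\,v^TT_M|\le M\sqrt{q\eta},\qquad
\mathbb E(v^TT_M)^2\le\mathbb E_0\|T_M\|^2/q+M^2q\sqrt\eta. \tag{A9}
$$

Here $\mathbb E$ refers to the joint law of $\omega$ and the data.

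We also use the fact that $\mathbb E_v(v^Ty)^4\le3\|y\|^4/q^2$ for fixed $y$. By the Paley–Zygmund inequality,

$$
\mathrm{pr}_v\{|v^Ty|\ge\|y\|/(2\sqrt q)\}\ge3/16. \tag{A10}
$$

*Part (a).* Take $T=\hat\theta/\rho_n$. The contrast guarantee at $P_0$ and (A10) imply $P_0(\|T\|>2\sqrt q)\to0$. Hence $T=T_2$ with probability tending to one under the mixture as well. By (A9), $\mathbb E(v^TT_2)^2\le4+o(1)$.

The contrast guarantee with $c=v$ gives $|v^TT+\vartheta/\rho_n|\le1$ with probability tending to one. Therefore $\limsup\vartheta/\rho_n\le3$, which proves (a).

*Part (b).* Sufficiency follows from Theorem 1, applied conditionally on $U$.

For necessity, take $T=\sqrt{n-q}\,\hat\theta$. Under $P_0$, with $v$ independent of the data, $v^TT$ converges in law to $N(0,1)$. By (A10), $\|T\|/\sqrt q$ is tight. For fixed $M$, the variable $v^TT_M$ has fourth moment at most $3M^4$, and $|v^TT_M|\le|v^TT|$. It follows that

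$$
\limsup\mathbb E_0\|T_M\|^2/q\le1 .
$$

Choose $M=M_n\to\infty$ so slowly that this still holds and $M^2q\sqrt\eta\to0$.

Under the joint law, (A9) now shows that $v^TT_M$ has mean $o(1)$ and bounded second moment. It equals $v^TT$ with probability tending to one. Uniform oracle normality with $c=v$ gives

$$
v^TT=-\vartheta\sqrt{n-q}+\tau_n\zeta_n,
$$

where $\zeta_n\xrightarrow{d}N(0,1)$ and $\tau_n\in[2^{-1/2},2^{1/2}]$ is deterministic. Tightness forces $\vartheta\sqrt{n-q}$ to be bounded. Along any subsequence on which it and $\tau_n$ converge, uniform integrability of $v^TT_M$ forces its limit to be zero. Thus $\vartheta\sqrt n\to0$, and so $L^3(L+q)=o(n^2)$. ∎

### A.4 Proof of Theorem 3

The next lemma uses the standard geometric decay argument for forward selection (Das and Kempe, 2011). The additional observation is that every candidate has the same expected noise contribution, $\operatorname{tr}\Sigma$. Only fluctuations about that value matter.

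LEMMA 2: *Let $Q_\emptyset$ be a fixed orthogonal projection, and let $Q_S$ project onto the part of its range orthogonal to $U_S$. Let $Z=F+N$ have $q$ columns. Suppose that $F$ is fixed with columns in $\operatorname{span}(U_{\mathcal A})$, that $\|Q_\emptyset F\|_F^2\le n^3$, and that the rows of $N$ are independent $N(0,\Sigma)$ with $\|\Sigma\|\le1$. Suppose also that the Gram matrix of $Q_\emptyset U_{S\cup\mathcal A}$ has condition number at most $\kappa'$ whenever $|S|\le K$, and that $K\ge21\kappa's\log n$.*

*Then, with probability at least $1-C/n$, the set $S_K$ obtained from $K$ forward steps on $\|Q_SZ\|_F^2$ satisfies*

$$
\|Q_{S_K}F\|_F^2\le C\kappa'^2K(\sqrt{q\ell}+\ell).
$$

*Proof.* Put $x=2K\ell$ and $\Delta=2\sqrt{Kqx}+6x$. Define

$$
e(S)=\|Q_SF\|_F^2,\qquad \Phi(S)=\|Q_SZ\|_F^2-\|Q_\emptyset N\|_F^2+|S|\operatorname{tr}\Sigma .
$$

There are at most $e^{K\ell}$ sets of size at most $K$. The tail bounds below therefore hold for all of them with probability at least $1-C/n$.

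First,

$$
\Phi(S)-e(S)=2\langle Q_SF,N\rangle-\{\|(Q_\emptyset-Q_S)N\|_F^2-|S|\operatorname{tr}\Sigma\},
$$

so that

$$
|\Phi(S)-e(S)|\le2\sqrt{2x\,e(S)}+2\sqrt{Kqx}+2x\le e(S)/2+\Delta. \tag{A11}
$$

Next suppose that $t=|\mathcal A\setminus S|\ge1$. Put $w_j=Q_SU_j/\|Q_SU_j\|$ and $H=\sum_{j\in\mathcal A\setminus S}w_jw_j^T$. The Gram matrix of these $w_j$ is a Schur complement rescaled to have unit diagonal. Hence the nonzero eigenvalues of $H$ lie in $[1/\kappa',\kappa']$.

The columns of $Q_SF$ lie in the range of $H$, so $h=\operatorname{tr}(F^THF)\ge e(S)/\kappa'$. The variable $\langle HF,N\rangle$ is centered normal with variance at most $\kappa'h$. Thus

$$
\begin{aligned}
\sum_{j\in\mathcal A\setminus S}\{\Phi(S)-\Phi(S\cup\{j\})\}
&=\operatorname{tr}(Z^THZ)-t\operatorname{tr}\Sigma\\
&\ge h-2\sqrt{2\kappa'hx}-2\kappa'\sqrt{tqx}\\
&\ge e(S)/(2\kappa')-\kappa'\Delta .
\end{aligned} \tag{A12}
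$$

Suppose that $e(S_K)>4\kappa'^2\Delta$. Since $e$ is nonincreasing along the path, the same holds at every earlier step. By (A11), $e/4\le\Phi\le7e/4$ along the path. By (A12), each greedy step reduces $\Phi$ by at least $e/(4\kappa's)\ge\Phi/(7\kappa's)$. Consequently

$$
e(S_K)\le7n^3\exp\{-K/(7\kappa's)\}\le7,
$$

which is a contradiction. ∎

We now prove the theorem. The quantities $r_S$, $m_S$ and $\mathrm{RSS}_S$ refer to the standardized variables of A.1. Apply Lemma 1 with $x=4K\ell$ to all pairs with $S\cup\mathcal A\subseteq B$ and $|B|\le3K$. There are at most $(2p+1)^{3K}\le e^{3K\ell}$ such pairs, so the failure probability is at most $C/n$.

Let $S^{(1)}$ be the first-stage model. Apply Lemma 2 to the original exposure matrix divided by $\|\Sigma\|^{1/2}$, with $Q_\emptyset=I$. Since $\Sigma$ has condition number at most $\kappa$,

$$
r_{S^{(1)}}^2\le C\kappa^3K(\sqrt{q\ell}+\ell)\le n,
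$$

provided $C_\kappa$ is large enough. By (A3), $\mathcal R(S^{(1)},B)\le C$ for every $B\supseteq S^{(1)}\cup\mathcal A$ with $|B|\le3K$. This last event depends only on $X$. On it, (A1) shows that the Gram matrix of $\bar M_{S^{(1)}}U_{B\setminus S^{(1)}}$ has condition number at most $C\kappa$.

Condition on $X$. Apply Lemma 2 to the second stage, with one response, $Q_\emptyset=\bar M_{S^{(1)}}$, the covariates outside $S^{(1)}$ and active set $\mathcal A\setminus S^{(1)}$. The final model $S$ then satisfies

$$
m_S^2\le C\kappa^2K\ell,\qquad r_S\le r_{S^{(1)}} .
$$

Put $B=S\cup\mathcal A$. By (A5), both $\mathrm{RSS}_S-\mathrm{RSS}_B$ and $\mathrm{RSS}_{\mathcal A}-\mathrm{RSS}_B$ are at most $C\kappa^2K\ell$. Applying (A2) to $(S,B)$ and $(\mathcal A,B)$ gives the stated bound.

Under the final growth condition, this bound is $o(n^{-1/2})$ and $K(\sqrt{q\ell}+\ell)=o(n)$. The limit (4) follows as in A.2. ∎

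### A.5 Proof of Theorem 4

Suppose that a polynomial-time estimator has contrast error at most $\rho_n=sq^{1/4}/(n\log^3n)$. Modify it by applying a uniformly random signed permutation to the exposures and undoing that permutation on the output. The guarantee is preserved, because $\mathcal P_n$ is invariant under signed permutations.

Put $k=\lfloor\sqrt q/\log n\rfloor$. Consider the testing problem of Assumption 4 with

$$
N_1=q^2p,\qquad k_1=\lfloor3q^2s/4\rfloor,\qquad N_2=q+1,\qquad k_2=k+1 .
$$

The dimensions are polynomially related, $k_1^2/N_1\le n^{-\delta}$, and $k_2=o(\sqrt{N_2})$.

*The test.* First convert the bits to Gaussian variables by a device from Ma and Wu (2015). Let $\varphi$ be the standard normal density and $\mu=1/\log n$. Replace each one by an $N(\mu,1)$ draw. Replace each zero by a draw from the density proportional to $\{2\varphi(z)-\varphi(z-\mu)\}_+$, obtained by rejection sampling.

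The negative part of $2\varphi(z)-\varphi(z-\mu)$ has mass at most $\mathrm{pr}\{N(\mu,1)>(\log2)/\mu\}$, which is smaller than any power of $1/n$. Up to $o(1)$ in total variation, the resulting matrix therefore has independent normal entries of unit variance. Their mean is $\mu$ on the planted submatrix and zero elsewhere.

Split the rows into $q^2$ blocks of $p$ rows. For each column index $l$, move that column to the first position. Apply (A7) and the estimator to each block, using independent randomness. From the estimate $\hat\theta_i$ for block $i$, form

$$
h_i=\sqrt q\,\hat\theta_i/\|\hat\theta_i\|,
$$

using a uniformly random sign vector if $\hat\theta_i=0$. Declare a planted submatrix if

$$
\lambda_{\max}\Big(\sum_{i=1}^{q^2}h_ih_i^T\Big)\ge2q^2
$$

for some $l$. This takes polynomial time.

*No planted submatrix.* For each $l$, the $h_i$ are independent and have laws invariant under signed permutations. Thus $\mathbb Eh_ih_i^T=I$ and $\|h_i\|^2=q$.

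We use the matrix Chernoff inequality (Tropp, 2012): a sum of independent positive semidefinite $q\times q$ matrices of norm at most $R$, with total mean $mI$, has largest eigenvalue at least $2m$ with probability at most $q(e/4)^{m/R}$. The error probability of our test is therefore at most $(q+1)q(e/4)^q+o(1)\to0$.

*Planted submatrix.* The number of planted rows in each block is hypergeometric with mean $3s/4+O(1)$. Since $s\ge n^\delta$, Chernoff's bound shows that all blocks contain between $s/2$ and $s$ planted rows with probability tending to one. Condition on such a placement, and let $l$ be a planted column.

Each block now has the form in A.3, with $b=\mu$ and $g=\mu\sqrt k$. The vector $v$ is the normalized indicator of the other planted columns, and it is common to all blocks. The condition $s\sqrt q\le n$ ensures $\|a\|\le1$. By (A8), block $i$ has effect $\theta_i=-\vartheta_iv$, where

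$$
\vartheta_i\ge\frac{s\mu^2\sqrt k}{36n},\qquad\text{so that}\qquad \min_i\vartheta_i/\rho_n\to\infty .
$$

The contrast guarantee and (A10) show that, with probability $1-o(1)$ uniformly in $i$,

$$
|v^T(\hat\theta_i-\theta_i)|\le\rho_n,\qquad \|\hat\theta_i-\theta_i\|\le2\sqrt q\,\rho_n .
$$

On this event, for large $n$,

$$
|v^Th_i|\ge\frac{\sqrt q\,(\vartheta_i-\rho_n)}{\vartheta_i+2\sqrt q\,\rho_n}\ge3 .
$$

By Markov's inequality, this holds for at least half of the blocks with probability tending to one. The largest eigenvalue is then at least $9q^2/2$. The test thus has vanishing total error, contradicting Assumption 4.

Finally, a uniformly oracle normal estimator has contrast error at most $\rho_n$ whenever $\sqrt n\rho_n\to\infty$. This gives the last assertion. ∎

## References

- Aitkin, M. A. (1974). Simultaneous inference and the choice of variable subsets in multiple regression. *Technometrics* **16**, 221–227.
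- Belloni, A., Chernozhukov, V., and Hansen, C. (2014). Inference on treatment effects after selection among high-dimensional controls. *Rev. Econ. Stud.* **81**, 608–650.
- Bondell, H. D. and Reich, B. J. (2012). Consistent high-dimensional Bayesian variable selection via penalized credible regions. *J. Am. Statist. Assoc.* **107**, 1610–1624.
- Brennan, M. and Bresler, G. (2020). Reducibility and statistical-computational gaps from secret leakage. *Proc. 33rd Conference on Learning Theory*.
- Butucea, C. and Ingster, Y. I. (2013). Detection of a sparse submatrix of a high-dimensional noisy matrix. *Bernoulli* **19**, 2652–2688.
- Cai, T. T. and Guo, Z. (2017). Confidence intervals for high-dimensional linear regression: Minimax rates and adaptivity. *Ann. Statist.* **45**, 615–646.
- Chetverikov, D., Sørensen, J. R.-V., and Tsyvinski, A. (2026). Triple/double-debiased lasso. arXiv:2603.20134.
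- Cinelli, C. and Hazlett, C. (2020). Making sense of sensitivity: Extending omitted variable bias. *J. R. Stat. Soc. B* **82**, 39–67.
- Das, A. and Kempe, D. (2011). Submodular meets spectral: Greedy algorithms for subset selection, sparse approximation and dictionary selection. *Proc. 28th International Conference on Machine Learning*.
- Davidson, K. R. and Szarek, S. J. (2001). Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, Vol. 1, 317–366.
- Fan, J. and Peng, H. (2004). Nonconcave penalized likelihood with a diverging number of parameters. *Ann. Statist.* **32**, 928–961.
- Laurent, B. and Massart, P. (2000). Adaptive estimation of a quadratic functional by model selection. *Ann. Statist.* **28**, 1302–1338.
- Ma, Z. and Wu, Y. (2015). Computational barriers in minimax submatrix detection. *Ann. Statist.* **43**, 1089–1116.
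- Mitra, R. and Zhang, C.-H. (2016). The benefit of group sparsity in group inference with de-biased scaled group Lasso. *Electron. J. Statist.* **10**, 1829–1873.
- Ren, Z., Sun, T., Zhang, C.-H., and Zhou, H. H. (2015). Asymptotic normality and optimalities in estimation of large Gaussian graphical models. *Ann. Statist.* **43**, 991–1026.
- Roy, S. N. (1953). On a heuristic method of test construction and its use in multivariate analysis. *Ann. Math. Statist.* **24**, 220–238.
- Shi, C., Song, R., Chen, Z., and Li, R. (2019). Linear hypothesis testing for high dimensional generalized linear models. *Ann. Statist.* **47**, 2671–2703.
- Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* **12**, 389–434.
- van de Geer, S., Bühlmann, P., Ritov, Y., and Dezeure, R. (2014). On asymptotically optimal confidence regions and tests for high-dimensional models. *Ann. Statist.* **42**, 1166–1202.
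- van de Geer, S. and Stucky, B. (2016). $\chi^2$-confidence sets in high-dimensional regression. In *Statistical Analysis for High-Dimensional Data*, 279–306. Springer.
- Wilson, A. and Reich, B. J. (2014). Confounder selection via penalized credible regions. *Biometrics* **70**, 852–861.
- Xie, J. and Huang, D. (2026). Linear functional testing with general loadings in sparse regression: Separation rates and computational barriers. arXiv:2605.21360.
- Yu, W. and Dang, K.-D. (2026). Variational approximate penalized credible regions for Bayesian grouped regression. arXiv:2601.16585.
- Zhang, C.-H. and Zhang, S. S. (2014). Confidence intervals for low dimensional parameters in high dimensional linear models. *J. R. Stat. Soc. B* **76**, 217–242.
- Zhang, Y. and Bondell, H. D. (2018). Variable selection via penalized credible regions with Dirichlet–Laplace global-local shrinkage priors. *Bayesian Anal.* **13**, 823–844.
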